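\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rms}[1]{[\![#1]\!]}
\DeclareMathOperator{\clip}{clip}

\title{Hierarchical Federated Learning Without Smoothness in Wireless Networks: The Optimal Number of Global Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical federated learning can predict video requests without collecting users' data. The convergence bound of Pervej and Molisch for resource-aware hierarchical federated learning (RawHFL) requires smooth losses, which excludes common neural networks. We propose a variant in which every node moves to a received model gradually, and we prove that it converges on nonsmooth nonconvex losses with bounded gradients, under unequal local rounds and unreliable uplinks. In $O(\delta^{-1}\varepsilon^{-3/2})$ global rounds, it reaches a model where the clients' gradients, each averaged within distance $\delta$, combine to a vector of norm at most $\varepsilon$. The best earlier dimension-free guarantee that we know of is $O(\delta^{-1}\varepsilon^{-3})$. We then prove a matching lower bound for zero-respecting algorithms with unlimited local computation. For smooth losses, the same algorithm recovers the RawHFL bound and improves its noiseless rate over $K$ global rounds from $K^{-2/3}$, or $K^{-1/2}$ with link failures, to $K^{-4/5}$.
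\end{abstract}

\begin{IEEEkeywords}
Federated learning, hierarchical federated learning, nonsmooth optimization, round complexity, unreliable links.
\end{IEEEkeywords}

\section{Introduction}

\noindent
A wireless cache relieves the backhaul only when it holds the videos that users are about to request. Predicting those requests takes viewing histories, which users and content providers prefer to keep from the network operator. Hierarchical federated learning (HFL) suits this situation. The data stay with the clients, an edge server (ES) aggregates the models in each cell, and a central server combines the cells once per global round.

The value of a convergence theory for HFL depends on which losses it covers and how many global rounds it asks for. Existing bounds typically need Lipschitz continuous gradients. However, a network with rectified linear unit (ReLU) activations has discontinuous gradients. On such a loss, a client that overwrites its model with a nearby average may lose all the progress of its local training.

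Several studies treat smooth losses. In \cite{pm}, Pervej and Molisch introduced resource-aware HFL (RawHFL) and bounded its average squared gradient norm in terms of the clients' local rounds and uplink success probabilities; \cite{pmj} is the journal version. Wang \textit{et al.} separated the effects of client-level and cell-level gradient divergence in \cite{wang}. Fang \textit{et al.} removed both effects by gradient correction in \cite{fang}.

For nonsmooth nonconvex losses, Zhang \textit{et al.} \cite{zhang} gave finite-time guarantees for Goldstein's $(\delta,\varepsilon)$-stationarity \cite{goldstein}. Cutkosky \textit{et al.} obtained the optimal count of $O(\delta^{-1}\varepsilon^{-3})$ stochastic gradients in \cite{cmo}, and Buzaglo and Kornowski recently treated constrained problems \cite{bk}. Sahinoglu and Shahrampour reached $O(\delta^{-1}\varepsilon^{-3})$ communication rounds in a decentralized network \cite{ss}. Qiu \textit{et al.} applied randomized smoothing to federated learning, at a cost polynomial in the model dimension \cite{qiu}. For convex losses, Arjevani and Shamir studied the round complexity and pointed to local Moreau smoothing with acceleration \cite{as}.

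While these studies cover either local training or nonsmooth nonconvex losses, we know of no dimension-free result in which local training reduces the exponent $3$. Besides, the smoothing used for convex losses does not carry over, because black-box nonconvex functions cannot be smoothed efficiently without a dependence on the dimension \cite{ks}.

To close this gap, we propose \emph{gliding RawHFL}, in which clients and ESs spread each synchronization over their subsequent steps. Theorem~\ref{thm:main} strengthens \cite[Theorem 1]{pm} in two ways. First, it proves convergence without smoothness or divergence assumptions when the gradients are bounded. For a client-wise form of Goldstein stationarity, $O(\delta^{-1}\varepsilon^{-3/2})$ global rounds suffice. Second, under the smooth assumptions of \cite{pm}, it gives a closed-form bound with smaller drift terms and no leftover gradient norms. Theorem~\ref{thm:lower} shows that the nonsmooth round count is optimal among zero-respecting algorithms.

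\begin{table}[!t]
\caption{Main notation}
\centering
\begin{tabular}{|c|l|}
\hline
\textbf{Symbol} & \textbf{Meaning}\\ \hline
$u$, $b$, $\mathcal U_b$ & Client, cell, selected clients of cell $b$\\ \hline
$\alpha_u$, $\alpha_b$, $\pi_u$ & Client weight in its cell, cell weight, their product\\ \hline
$K$, $E$, $t=kE+e$ & Global rounds, edge rounds per global round, edge round index\\ \hline
$L_u^t$, $p_u^t$, $\one_u^t$ & Local rounds, uplink success probability, success indicator\\ \hline
$w^k$, $w_b^t$, $x_b^t$ & Global model, edge model, model broadcast in cell $b$\\ \hline
$\eta$, $\gamma$, $W$ & Edge step size, client step size, momentum length\\ \hline
$\Delta$, $G$ & Bounds on the initial loss and on the gradient norms\\ \hline
\end{tabular}
\label{tab:notation}
\end{table}

\section{System Model}

\subsection{Network Model}
\noindent
We use the network of \cite{pm}. There are $B$ cells, and the ES of cell $b$ serves a set $\mathcal U_b$ of selected clients. We hold these sets and their datasets fixed, so that one global loss applies throughout training. Each of the $K$ global rounds contains $E$ edge rounds, indexed by $t=kE+e$ with $0\le e<E$.

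In edge round $t$, the deadline and energy budget of client $u$ allow a prescribed number $L_u^t\ge2$ of local rounds.\footnote{A client with the budget for only one local round can split its mini-batch into two halves.} The downlink and backhaul are reliable. The upload arrives with a known probability $p_u^t>0$, and $\one_u^t$ indicates its arrival. Let $L_u=\min_tL_u^t$, $p_u=\min_tp_u^t$ and $p=\min_up_u$. Table~\ref{tab:notation} collects the notation.

\subsection{Hierarchical Federated Learning: Preliminaries}
\noindent
Client $u$ has a loss $f_u:\mathbb R^d\to[0,\infty)$ and a mini-batch gradient $g_u$. The edge and global losses are
\begin{equation}
f_b=\sum\nolimits_{u\in\mathcal U_b}\alpha_uf_u,\qquad f=\sum\nolimits_b\alpha_bf_b=\sum\nolimits_u\pi_uf_u,
\end{equation}
where the weights in each sum are nonnegative and add up to one. Let $f(w^0)\le\Delta$.

A nonsmooth loss need not have a small gradient anywhere near its minimizer. We therefore use the Goldstein sets $\partial_\delta f_u(w)=\operatorname{conv}\{\nabla f_u(y):\|y-w\|\le\delta\}$ and define
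\begin{equation}\label{eq:measure}
\|\nabla f(w)\|_\delta:=\inf\Big\{\Big\|\sum\nolimits_u\pi_uq_u\Big\|:\ q_u\in\partial_\delta f_u(w)\Big\}.
\end{equation}
This is the finite-radius form of the criticality condition $0\in\sum_u\pi_u\partial f_u(w)$. For one client, it is Goldstein's measure. For several clients, it is at most Goldstein's measure of $f$, since each client may average over its own nearby points. If every $f_u$ is $\beta$-smooth, then $\|\nabla f(w)\|_\delta\le\|\nabla f(w)\|\le\|\nabla f(w)\|_\delta+\beta\delta$.

For comparison, consider equal weights, $Z$ clients per cell, $L_u^t=L$ and $p_u^t=p$. With local learning rate $\eta/L$ and $\eta=O(1/(\beta E))$, \cite[Theorem 1 and Corollary 1]{pm} bound $\frac1K\sum_k\E\|\nabla f(w^k)\|^2$ by a constant multiple of
\begin{equation}\label{eq:old}
\frac{\Delta}{\eta EK}+\frac{\beta\eta\sigma^2}{BZL}
+\beta^2\eta^2\Big[\Big(1+\frac EZ\Big)\frac{\sigma^2}{L}+\epsilon_0^2+E^2\epsilon_1^2\Big]
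+\beta\eta E\Big(\frac1p-1\Big)\hat G^2 .
\end{equation}
Here $\hat G^2$ is the mean of $\E\|g_u\|^2$ along the run, and $\sigma,\epsilon_0,\epsilon_1$ are defined in Assumption 5 below. The cell-level divergence of \cite{pm} refers to accumulated gradients and equals $L\epsilon_1$.

\section{Gliding RawHFL: Algorithm and Convergence}

\subsection{Gliding Hierarchical Federated Learning Model}
\noindent
The inputs are a step size $\eta>0$ and an integer $W\ge1$. Define
\begin{equation}
\theta=1-\frac1W,\qquad \nu=\max_u\frac{\alpha_u(1-p_u)}{p_u^3},\qquad \gamma=10\eta(1+10\nu).
\end{equation}
Let $v^k=w^k-w^{k-1}$, with $v^0=0$. In global round $k$, the central server sends $w^k+\theta v^k$ to the ESs. Each ES keeps its own model and divides the correction among its $E$ edge rounds. It broadcasts
\begin{equation}\label{eq:broadcast}
x_b^t=w_b^t+a_b^k,\qquad a_b^k=\big(w^k+\theta v^k-w_b^{kE}\big)/E .
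\end{equation}

Each client does the same with its $L=L_u^t$ local rounds. It starts from its previous local model $y_0$ and its stored vector $m_0=\bar m_u^{t-1}$. For $l=0,\dots,L-1$, it computes
\begin{equation}\label{eq:local}
y_{l+1}=y_l+\frac{x_b^t-y_0-\gamma m_l}{L},\qquad
g_l=g_u(\xi_u^{t,l}),\qquad
m_{l+1}=m_l+\frac{g_l-m_l}{L},
\end{equation}
where $\xi_u^{t,l}$ is a fresh uniform point on the segment $[y_l,y_{l+1}]$. The client stores $y_L$ and $\bar m_u^t=\frac1L\sum_{l<L}m_l$, and uploads $\bar g_u^t=\frac1L\sum_{l<L}g_l$.

Let $h_u^t$ be the last vector that the ES received from $u$ before round $t$, or zero if there is none. The edge and global updates are
\begin{align}
\hat g_b^t&=\sum\nolimits_{u\in\mathcal U_b}\alpha_u\Big[h_u^t+\frac{\one_u^t}{p_u^t}(\bar g_u^t-h_u^t)\Big],
\qquad w_b^{t+1}=x_b^t-\eta\hat g_b^t,\label{eq:edge}\\
w^{k+1}&=\sum\nolimits_b\alpha_bw_b^{(k+1)E}.\label{eq:global}
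\end{align}
As in RawHFL, every message is a single vector in $\mathbb R^d$. Algorithm~\ref{alg} lists the steps.

Several ingredients are borrowed. Sampling on the segment is the device of \cite{cmo}, and its connection to momentum is developed in \cite{zc}. Normalizing by $L_u^t$ follows \cite{fednova}, the stored gradients follow \cite{saga,fedvarp}, and the central momentum follows \cite{slowmo}. Persistent local models with a quadratic coupling energy appear in \cite{easgd}. Our contribution is the gliding rule in \eqref{eq:broadcast}--\eqref{eq:local} and the inequality \eqref{eq:client} that it yields without smoothness.

\begin{algorithm}[!t]
\small\DontPrintSemicolon
\KwIn{$w^0$, $\eta$, $W$, $K$, $E$}
Set all edge and local models to $w^0$, and all stored vectors to zero\;
\For{$k=0$ to $K-1$}{
  Send $w^k+\theta v^k$ to every ES\;
  \For{each cell $b$ in parallel}{
    \For{$t=kE$ to $(k+1)E-1$}{
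      Broadcast $x_b^t$ from \eqref{eq:broadcast}\;
      Every $u\in\mathcal U_b$ runs \eqref{eq:local} and uploads $\bar g_u^t$\;
      Apply \eqref{eq:edge} and store the uploads that arrived\;
    }
  }
  Form $w^{k+1}$ by \eqref{eq:global}\;
}
\KwOut{Global models $w^0,\dots,w^K$}
\caption{Gliding RawHFL}
\label{alg}
\end{algorithm}

\subsection{Convergence of Gliding RawHFL}
\noindent
We always use Assumptions 1--3, together with \emph{either} Assumption 4 \emph{or} Assumption 5.
\begin{enumerate}
\item Each $f_u$ has a measurable, locally bounded map $\nabla f_u$ such that $f_u(y')-f_u(y)=\int_0^1\ip{\nabla f_u(y+s(y'-y))}{y'-y}\,ds$ for all $y,y'$.
\item Given all earlier randomness, each mini-batch gradient $g_u(\xi)$ has mean $\nabla f_u(\xi)$.
\item Each $\one_u^t$ is independent of all earlier randomness, including the local computations and the other indicators of round $t$.
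\item Every computed mini-batch gradient has norm at most $G$.
\item Each $f_u$ is $\beta$-smooth, each mini-batch gradient has conditional variance at most $\sigma^2$, and, for all $b$ and $w$,
\[
\sum\nolimits_{u\in\mathcal U_b}\alpha_u\|\nabla f_u(w)-\nabla f_b(w)\|^2\le\epsilon_0^2,\qquad
\sum\nolimits_b\alpha_b\|\nabla f_b(w)-\nabla f(w)\|^2\le\epsilon_1^2 .
\]
\end{enumerate}
Assumption 1 holds for continuously differentiable losses and for backpropagation through ReLU networks \cite{bp}. Assumption 5 is the smooth setting of \cite{pm}. We write $X\lesssim Y$ when $X\le CY$ for an absolute constant $C$, and define
\begin{gather*}
\frac1{\bar L}=\frac1{KE}\sum_{t,u}\frac{\pi_u}{L_u^t},\qquad \kappa=\frac1p+\frac\nu E,\\
\sigma_0^2=\sum_u\frac{\pi_u\sigma^2}{L_u},\qquad
\sigma_1^2=\sum_u\frac{\pi_u\alpha_u\sigma^2}{p_uL_u},\qquad
\sigma_2^2=\sum_u\frac{\pi_u^2\sigma^2}{p_uL_u}.
\end{gather*}

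\begin{Theorem}\label{thm:main}
Let Assumptions 1--3 hold for Algorithm~\ref{alg}.

(a) Under Assumption 4, for every $\eta>0$ and $W\le K/2$, there are random radii $\delta_k$ such that
\begin{align}
\frac1{K-W+1}\sum_{k=0}^{K-W}\E\|\nabla f(w^k)\|_{\delta_k}^2
&\lesssim\mathcal A:=\frac{\Delta+\eta G^2}{\eta EWK}+\frac{(1+\nu)G^2}{W\bar L},\label{eq:a1}\\
\frac1{K-W+1}\sum_{k=0}^{K-W}\E\delta_k^2
&\lesssim\eta^2E^2\big(W^4\mathcal A+\kappa^2G^2\big).\label{eq:a2}
\end{align}

(b) There is an absolute constant $c\in(0,1]$ such that, under Assumption 5 and $\beta W(\gamma+\eta EW)\le c$,
\begin{equation}\label{eq:b}
\begin{split}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(w^k)\|^2\lesssim\mathcal B:={}&
\frac{\Delta}{\eta EWK}+\beta\eta W\sigma_2^2
+\beta^2\eta^2\big(E\sigma_1^2+E^2\epsilon_1^2\big)\\
&+\beta^2\gamma^2\big(\sigma_0^2+\epsilon_0^2+\epsilon_1^2\big).
\end{split}
\end{equation}
\end{Theorem}

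\begin{proof}[\textbf{Proof}]
Unless stated otherwise, sums run over $0\le t<KE$ and $0\le k<K$. We set $x_b^{-1}=w^0$, and all other quantities with index $-1$ are zero.

\emph{Step 1: identities used in both parts.}
Define
\begin{gather*}
\bar g_b^t=\sum_{u\in\mathcal U_b}\alpha_u\bar g_u^t,\qquad n_b^t=\hat g_b^t-\bar g_b^t,\qquad d_b^t=x_b^t-x_b^{t-1},\\
s_b^k=\frac1E\sum_{e<E}\hat g_b^{kE+e},\qquad s^k=\sum_b\alpha_bs_b^k,\qquad r_b^k=s_b^k-s^k .
\end{gather*}
Summing \eqref{eq:edge} over one global round gives $w_b^{(k+1)E}=w^k+\theta v^k-\eta Es_b^k$. Hence, for $t=kE+e$,
\begin{gather}
v^{k+1}=\theta v^k-\eta Es^k,\qquad Ea_b^k=\theta v^k+\eta Er_b^{k-1},\qquad d_b^t=a_b^k-\eta\hat g_b^{t-1},\label{eq:id1}\\
x_b^t-w^k=\frac{e+1}{E}\theta v^k-\eta(E-e-1)r_b^{k-1}-\eta\sum_{i<e}\hat g_b^{kE+i}.\label{eq:id2}
\end{gather}
Summing \eqref{eq:local} gives $y_L=x_b^t-\gamma\bar m_u^t$. Thus every edge round starts with $y_0=x_b^{t-1}-\gamma m_0$, and
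\begin{equation}\label{eq:id3}
y_l=x_b^t-\Big(1-\frac lL\Big)d_b^t-\gamma\tilde m_l,\qquad
\tilde m_l:=\Big(1-\frac lL\Big)m_0+\frac1L\sum_{i<l}m_i .
\end{equation}

By Assumption 3, $n_b^t$ has conditional mean zero given everything before the uploads of round $t$, and
\begin{equation}\label{eq:linkvar}
\E\|n_b^t\|^2\le\sum\nolimits_{u\in\mathcal U_b}\alpha_u^2(1/p_u-1)\,\E\|\bar g_u^t-h_u^t\|^2 .
\end{equation}
Let $\phi^t$ be any sequence whose $t$th term is determined before those uploads. Let $\check\phi^t$ be its value at the last success of $u$ before $t$, or zero if there is none. Then
$\phi^t-\check\phi^t=(\phi^t-\phi^{t-1})+(1-\one_u^{t-1})(\phi^{t-1}-\check\phi^{t-1})$.
Minkowski's inequality and $1-\sqrt{1-p_u}\ge p_u/2$ give
\begin{equation}\label{eq:hold}
\sum\nolimits_t\E\|\phi^t-\check\phi^t\|^2\le\frac4{p_u^2}\sum\nolimits_t\E\|\phi^t-\phi^{t-1}\|^2 .
\end{equation}

\emph{Step 2: the client inequality for part (a).}
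Fix $u\in\mathcal U_b$ and $t$, and abbreviate $\bar m=\bar m_u^t$ and $\bar g=\bar g_u^t$. The step $y_{l+1}-y_l=(d_b^t-\gamma(m_l-m_0))/L$ is determined before $\xi_u^{t,l}$ is drawn. Assumptions 1 and 2 therefore give
\[
\E[f_u(y_L)-f_u(y_0)]=\E\ip{\bar g}{d_b^t}-\frac\gamma L\sum_{l<L}\E\ip{g_l}{m_l-m_0}.
\]
Substitute $g_l=m_l+L(m_{l+1}-m_l)$. Jensen's inequality and telescoping, respectively, yield
\begin{align*}
\frac1L\sum_{l<L}\ip{m_l}{m_l-m_0}&\ge\tfrac12\big(\|\bar m\|^2-\|m_0\|^2+\|\bar m-m_0\|^2\big),\\
\sum_{l<L}\ip{m_{l+1}-m_l}{m_l-m_0}&=\tfrac12\|m_L-m_0\|^2-\tfrac12\sum_{l<L}\|m_{l+1}-m_l\|^2 .
\end{align*}
Here $m_L-m_0=\bar g-\bar m$. Every $m_l$ is a convex combination of zero and earlier mini-batch gradients, so $\|m_l\|\le G$ and $\|m_{l+1}-m_l\|\le2G/L$. Set $\Phi_u^t=f_u(y_L)+\frac\gamma2\|\bar m_u^t\|^2\ge0$, starting from $\Phi_u^{-1}=f_u(w^0)$. We obtain
\begin{equation}\label{eq:client}
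\E[\Phi_u^t-\Phi_u^{t-1}]\le\E\ip{\bar g_u^t}{d_b^t}
-\frac\gamma2\E\big[\|\bar m_u^t-\bar m_u^{t-1}\|^2+\|\bar g_u^t-\bar m_u^t\|^2\big]+\frac{2\gamma G^2}{L_u^t}.
\end{equation}

Write $\bar g_u^t-\bar g_u^{t-1}=(\bar g_u^t-\bar m_u^t)+(\bar m_u^t-\bar m_u^{t-1})-(\bar g_u^{t-1}-\bar m_u^{t-1})$. By Minkowski's inequality and $(2X+Y)^2\le5(X^2+Y^2)$, the sum of $\|\bar g_u^t-\bar g_u^{t-1}\|^2$ over $t$ is at most five times the sum of the brackets in \eqref{eq:client}. Define
\[
\mathsf V=\sum_{t,u}\pi_u\E\|\bar g_u^t-\bar g_u^{t-1}\|^2,\qquad
\mathsf N=\sum_{t,b}\alpha_b\E\|n_b^t\|^2,\qquad
\mathsf S=\sum_k\E\|v^{k+1}\|^2 .
\]
Summing \eqref{eq:client}, and separately combining \eqref{eq:linkvar} with \eqref{eq:hold}, we find
\begin{equation}\label{eq:sumclient}
\frac\gamma{10}\mathsf V\le\Delta+\frac{2\gamma G^2KE}{\bar L}+\sum_{t,b}\alpha_b\E\ip{\bar g_b^t}{d_b^t},
\qquad \mathsf N\le4\nu\mathsf V .
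\end{equation}

\emph{Step 3: the edge and central tiers.}
We bound the last sum in \eqref{eq:sumclient} using $d_b^t=a_b^k-\eta\hat g_b^{t-1}$. Since $n_b^t$ is conditionally centered,
$\E\ip{\bar g_b^t}{a_b^k}=\E\ip{\hat g_b^t}{a_b^k}$ and
$\E\|\hat g_b^t\|^2=\E\|\bar g_b^t\|^2+\E\|n_b^t\|^2$. Therefore
\begin{align*}
-2\sum_t\E\ip{\bar g_b^t}{\hat g_b^{t-1}}
&=\sum_t\E\big[\|\bar g_b^t-\hat g_b^{t-1}\|^2-\|\bar g_b^t\|^2-\|\hat g_b^{t-1}\|^2\big]\\
&\le G^2+\sum_t\E\big[2\|\bar g_b^t-\bar g_b^{t-1}\|^2+3\|n_b^t\|^2-2\|\hat g_b^t\|^2\big],
\end{align*}
where $G^2$ accounts for the final index. Jensen's inequality over the clients and over the edge rounds gives
\[
\sum_{t,b}\alpha_b\E\ip{\bar g_b^t}{d_b^t}\le
\sum_{k,b}\alpha_b\E\ip{s_b^k}{Ea_b^k-\eta Es_b^k}+\eta\Big(\frac{G^2}2+\mathsf V+\frac32\mathsf N\Big).
\]
By \eqref{eq:id1} and $\sum_b\alpha_br_b^k=0$,
\[
\sum_b\alpha_b\ip{s_b^k}{Ea_b^k-\eta Es_b^k}
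=\frac{\ip{\theta v^k-v^{k+1}}{v^{k+1}}}{\eta E}+\eta E\sum_b\alpha_b\ip{r_b^k}{r_b^{k-1}-r_b^k}.
\]
Sum over $k$, take expectations and apply Cauchy--Schwarz, recalling $v^0=r_b^{-1}=0$. The first term contributes at most $-\mathsf S/(\eta EW)$ and the second at most zero. The choice of $\gamma$ ensures $\gamma\mathsf V/10\ge\eta\mathsf V+\frac52\eta\mathsf N$. Thus \eqref{eq:sumclient} becomes
\begin{equation}\label{eq:energy}
\frac{\mathsf S}{\eta EW}+\eta\mathsf N\le\Delta+\frac{\eta G^2}2+\frac{2\gamma G^2KE}{\bar L}\lesssim\eta EWK\mathcal A .
\end{equation}

\emph{Step 4: proof of part (a).}
Let $\nabla_u^t=\frac1{L_u^t}\sum_l\nabla f_u(\xi_u^{t,l})$ and $\zeta_u^t=\bar g_u^t-\nabla_u^t$. For $k\le K-W$, let $\mathcal T_k$ consist of the edge rounds in global rounds $k,\dots,k+W-1$. Set
\[
\delta_k=\max_{t\in\mathcal T_k,\,u,\,l}\|\xi_u^{t,l}-w^k\|,\qquad
q^k=\frac1{EW}\sum_{t\in\mathcal T_k}\sum_u\pi_u\nabla_u^t .
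\]
Then $\|\nabla f(w^k)\|_{\delta_k}\le\|q^k\|$ by \eqref{eq:measure}. The first identity of \eqref{eq:id1} gives
\[
EWq^k=\frac1\eta\Big[\theta(v^k-v^{k+W})-\frac1W\sum_{j=k+1}^{k+W}v^j\Big]
-\sum_{t\in\mathcal T_k}\sum_b\alpha_bn_b^t-\sum_{t\in\mathcal T_k}\sum_u\pi_u\zeta_u^t .
\]
Each of the last two sums has orthogonal terms, and $\E\|\zeta_u^t\|^2\le G^2/L_u^t$. Each $t$ belongs to at most $W$ windows. Hence, by \eqref{eq:energy},
\[
\sum_{k=0}^{K-W}\E\|q^k\|^2\le\frac3{E^2W^2}\Big(\frac{9\mathsf S}{\eta^2}+W\mathsf N+\frac{WKEG^2}{\bar L}\Big)\lesssim K\mathcal A .
\]
Since $K-W+1\ge K/2$, this proves \eqref{eq:a1}.

Next, $\|\hat g_b^t\|\le2G/p$ and $\|\tilde m_l\|\le G$. Equations \eqref{eq:id1}--\eqref{eq:id3} show that every evaluation point $\xi$ of global round $j$ satisfies $\|\xi-w^j\|\lesssim\|v^j\|+\eta E\kappa G$. Therefore $\delta_k\lesssim\sum_{j=k}^{k+W-1}\|v^j\|+\eta E\kappa G$, and
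$\sum_{k\le K-W}\E\delta_k^2\lesssim W^2\mathsf S+K\eta^2E^2\kappa^2G^2$.
Together with \eqref{eq:energy}, this proves \eqref{eq:a2}.

\emph{Step 5: the noise in part (b).}
We now use Assumption 5 in place of Assumption 4, keeping Step 1 and the notation $\nabla_u^t,\zeta_u^t$. Let $\chi=\beta W(\gamma+\eta EW)\le c$ and define the norm
\[
\rms{\phi}^2=\frac1{KE}\sum_{t,u}\frac{\pi_u}{L_u^t}\sum_{l<L_u^t}\E\|\phi_u^{t,l}\|^2 .
\]
Quantities indexed by cells or global rounds are treated as constant within them. All norms below are finite, because smooth losses have gradients of at most linear growth. Put
\[
z^k=w^k+(W-1)v^k,\qquad R=\rms{\xi_u^{t,l}-z^k},\qquad P=\rms{\nabla f(z^k)}+\beta R .
\]
Let $\nabla_b^t=\sum_{u\in\mathcal U_b}\alpha_u\nabla_u^t$ and $\omega_b^t=\hat g_b^t-\nabla_b^t$. Let $D^k$ and $\Omega^k$ be their respective averages over the cells and over the edge rounds of global round $k$. By \eqref{eq:id1} and Assumption 5,
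\begin{gather}
z^{k+1}=z^k-\eta EW(D^k+\Omega^k),\label{eq:virtual}\\
\rms{D^k-\nabla f(z^k)}\le\beta R,\quad \rms{D}\le P,\quad \rms{\nabla_b}\le P+\epsilon_1,\quad
\rms{\nabla f_u(\xi)}\le P+\epsilon_0+\epsilon_1 .\label{eq:means}
\end{gather}

The vectors $\omega_b^t$ are conditionally centered and pairwise orthogonal. Both $\zeta_u^t$ and $\check\zeta_u^t$ have second moment at most $\sigma^2/L_u$. For the latter, the event that the last success occurred at $t'$ is independent of $\zeta_u^{t'}$. Let $J=\rms{\nabla_u^t-\nabla_u^{t-1}}$. Applying \eqref{eq:linkvar}, and \eqref{eq:hold} with $\phi^t=\nabla_u^t$, gives
\begin{equation}\label{eq:noise1}
\rms{\omega}^2\lesssim\sigma_1^2+\nu J^2,\qquad E\rms{\Omega}^2\lesssim\sigma_2^2+\nu J^2 .
\end{equation}
To bound $J$, compare each $\nabla_u^t$ with $\nabla f_u(z^k)$. The reference point $z^k$ changes once every $E$ edge rounds. At $t=0$, nonnegativity and smoothness give $\sum_u\pi_u\|\nabla f_u(w^0)\|^2\le2\beta\Delta$. Consequently,
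\[
J\le2\beta R+\beta\eta\sqrt E\,W\big(P+\rms{\Omega}\big)+\sqrt{2\beta\Delta/(KE)} .
\]
Since $\eta\nu\le\gamma$, \eqref{eq:noise1} implies $J^2\lesssim P^2+\mathcal B+\chi^2J^2$. For small $c$, we get $J^2\lesssim P^2+\mathcal B$, and hence
\begin{equation}\label{eq:noise2}
\beta\eta EW\rms{\Omega}^2+\beta^2\eta^2E\rms{\omega}^2\lesssim\mathcal B+\chi P^2 .
\end{equation}

\emph{Step 6: the distances in part (b).}
Unroll $v^{k+1}=\theta v^k-\eta E(D^k+\Omega^k)$. Minkowski's inequality for the $D^k$ and orthogonality of the $\Omega^k$ give
$\rms v\le\eta E(WP+\sqrt W\rms\Omega)$. By \eqref{eq:noise2},
\begin{equation}\label{eq:v}
\beta^2W^2\rms v^2\lesssim\mathcal B+\chi P^2 .
\end{equation}
In the same way, each of $Er_b^{k-1}$, $\hat g_b^{t-1}$ and $\sum_{i<e}\hat g_b^{kE+i}$ has norm at most $E(P+\epsilon_1)+\sqrt E\rms\omega$.

At a client, $m_l=(1-1/L)^lm_0+\sum_{i<l}c_{l,i}g_i$ with deterministic $c_{l,i}\in[0,1/L]$. Write $\|\cdot\|_{\E}=(\E\|\cdot\|^2)^{1/2}$. In this norm, the last sum is at most
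\[
\varrho_u^t:=\Big(\frac1L\sum_{i<L}\E\|\nabla f_u(\xi_u^{t,i})\|^2\Big)^{1/2}+\frac{\sigma}{\sqrt{L_u}} .
\]
The mean of $(1-1/L)^l$ over $l<L$ is $1-(1-1/L)^L\le3/4$, because $L\ge2$. Thus
\[
\|\bar m_u^t\|_{\E}\le\tfrac34\|\bar m_u^{t-1}\|_{\E}+\varrho_u^t,\qquad
\|m_l\|_{\E}\le\|\bar m_u^{t-1}\|_{\E}+\varrho_u^t .
\]
By \eqref{eq:means}, both $\rms{\tilde m_l}$ and $\rms{\tilde m_{l+1}}$ are at most $5(P+\epsilon_0+\epsilon_1+\sigma_0)$. Since $\xi_u^{t,l}\in[y_l,y_{l+1}]$, equations \eqref{eq:id1}--\eqref{eq:id3} give
\[
R\lesssim W\rms v+\eta E(P+\epsilon_1)+\eta\sqrt E\rms\omega+\gamma(P+\epsilon_0+\epsilon_1+\sigma_0).
\]
With \eqref{eq:noise2} and \eqref{eq:v}, this yields $\beta^2R^2\lesssim\mathcal B+\chi P^2$.

\emph{Step 7: proof of part (b).}
Apply the smoothness inequality for $f$ to \eqref{eq:virtual}. Use $\E\ip{\nabla f(z^k)}{\Omega^k}=0$ and $-2\ip XY\le-\|X\|^2+\|X-Y\|^2$, then sum over $k$. We obtain
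\[
\tfrac12\rms{\nabla f(z^k)}^2\le\frac{\Delta}{\eta EWK}+\tfrac12\beta^2R^2+\beta\eta EW\big(P^2+\rms\Omega^2\big)\lesssim\mathcal B+\chi P^2 .
\]
Hence $P^2\lesssim\mathcal B+\chi P^2$, so $P^2\lesssim\mathcal B$ for small $c$. Finally, $\rms{\nabla f(w^k)}\le P+\beta W\rms v$, and \eqref{eq:v} proves \eqref{eq:b}.
\end{proof}

\begin{Remark}
In \eqref{eq:a1}, the first term comes from the initial loss and the second from the finite number of local rounds. Model drift affects only the radius \eqref{eq:a2}. The reason is \eqref{eq:client}: a change in a client's uploads must be paid for by a decrease of its potential, much as for a smooth convex function. This holds only along the trajectory, so it does not conflict with \cite{ks}.
\end{Remark}

\begin{Corollary}\label{cor}
Let Assumptions 1--4 hold, with $\delta>0$ and $0<\varepsilon\le G$. For suitable absolute constants $c_1,C_1>0$, choose
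\[
\eta=\frac{c_1\delta}{\kappa EG},\qquad W=\Big\lceil\sqrt{\kappa G/\varepsilon}\Big\rceil,\qquad
K\ge C_1\frac{(\Delta+G\delta)\sqrt{\kappa G}}{\delta\varepsilon^{3/2}},\qquad
\bar L\ge C_1\frac{(1+\nu)G^2}{W\varepsilon^2}.
\]
If $k$ is uniform on $\{0,\dots,K-W\}$, then $\|\nabla f(w^k)\|_\delta\le\varepsilon$ with probability at least $0.9$.
\end{Corollary}
\begin{proof}[\textbf{Proof}]
For $c_1\le1$ and $C_1\ge4$, we have $W\le K/2$ and $\mathcal A\le2\varepsilon^2/(c_1C_1)$. The right side of \eqref{eq:a2} is at most $c_1^2\delta^2(1+16\mathcal A/\varepsilon^2)$. Choose $c_1$ small and then $C_1$ large. By Markov's inequality, each of the events $\delta_k>\delta$ and $\|\nabla f(w^k)\|_{\delta_k}>\varepsilon$ has probability at most $0.05$. The claim follows because \eqref{eq:measure} is nonincreasing in the radius.
\end{proof}

\section{Round Complexity: Problem Formulation and Lower Bound}

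\noindent
Corollary~\ref{cor} raises the question of whether more work inside the cells could save further global rounds. We study it for the standard class of \emph{zero-respecting} algorithms \cite{as,carmon}, started at $w^0=0$. A cell may query only points supported on coordinates that it has discovered. It discovers a coordinate when that coordinate is nonzero in one of its gradients, and all discoveries are shared at the end of each global round. The global models must also be supported on discovered coordinates. Randomization, local computation and messages within a cell are unrestricted. Both RawHFL and Algorithm~\ref{alg} belong to this class.

\begin{Theorem}\label{thm:lower}
There is an absolute constant $c_2>0$ with the following property. Let $G\delta\le\Delta$ and $0<\varepsilon\le c_2G^2\delta/\Delta$. For two cells of weight $1/2$, there are nonnegative, continuously differentiable losses with $\|\nabla f_u\|\le G$ and $f(0)\le\Delta$ such that every zero-respecting algorithm satisfies
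\[
\|\nabla f(w^k)\|_\delta>\varepsilon\qquad\text{for all }k\le c_2\frac{\Delta\sqrt G}{\delta\varepsilon^{3/2}},
\]
even with exact gradients and reliable links.
\end{Theorem}

We use chains whose links alternate between the cells \cite{as}, joined by nonconvex gates \cite{carmon}. Finished chains are switched off, as with the progress indicators of \cite{arjevani}. We switch them off slowly, which keeps the gradients bounded without creating stationary points.

\begin{proof}[\textbf{Proof}]
The notation introduced here is local to this proof.

\emph{Step 1: construction.}
Fix integers $N\ge2$ and $M\ge1$. The coordinates are $w_{i,j}$, for $1\le i\le M$ and $0\le j\le N$, in lexicographic order. Chain $i$ has head $\mu_i=w_{i,0}$ and tail $\tau_i=w_{i,N}$. Put $z_{i,j}=w_{i,j}/\sqrt N$ for $j\in\{0,N\}$, and $z_{i,j}=w_{i,j}$ otherwise.

For $b\in\{0,1\}$, let $\ell_b(w)$ be the vector with entries $(z_{i,j}-z_{i,j+1})_+$, over all $i$ and all $j<N$ of parity $b$. This map is $\sqrt2$-Lipschitz. Cauchy--Schwarz gives
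\begin{equation}\label{eq:stretch}
\|(\mu-\tau)_+\|\le N\big(\|\ell_0\|+\|\ell_1\|\big).
\end{equation}
Let $\clip_c(x)=\min\{x_+,c\}$ and $S(x)=\clip_1(x-3)^2$. Set $S_0=1$ and $S_i=S(\tau_i)$, and define
\begin{gather*}
A_i=\Big(1-N^{-2}\sum\nolimits_{j\ge i}S_j\Big)_+,\qquad
P_i=\clip_{11N}\big(\mu_i+4-(\tau_i-3)_+\big),\qquad
\Pi=\sum\nolimits_iA_iS_{i-1}P_i,\\
\psi(\mu,\tau)=\|(-\mu-1)_+\|-\min\{\Pi,25N^2\}-50\sum\nolimits_i\clip_5(\tau_i-1).
\end{gather*}
Let $\tilde\psi$ be the convolution of $\psi$ with a smooth probability density supported in the ball of radius $1/2$. Let $H(x)=x^2/2$ for $0\le x\le1$ and $H(x)=x-1/2$ for $x>1$. The unscaled losses are
\[
F_0=6N^2H(\|\ell_0\|)+\tilde\psi+25N^2+250M,\qquad F_1=6N^2H(\|\ell_1\|).
\]
They are nonnegative and continuously differentiable, and $F_0(0)+F_1(0)\le25N^2+250M$.

\emph{Step 2: gradient bounds.}
The set $I=\{i:A_i>0\}$ is a final segment of the indices, so $\sum_{i\in I}S_i\le N^2$ and $\sum_{i\in I}S_{i-1}\le2N^2$. Almost everywhere, $S'^2\le4S$ and
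\begin{equation}\label{eq:dPi}
\begin{aligned}
\partial_{\mu_j}\Pi&=A_jS_{j-1}\partial_{\mu_j}P_j,\\
\partial_{\tau_j}\Pi&=A_jS_{j-1}\partial_{\tau_j}P_j+S'(\tau_j)A_{j+1}P_{j+1}
-\frac{S'(\tau_j)}{N^2}\sum_{i\in I,\ i\le j}S_{i-1}P_i,
\end{aligned}
\end{equation}
where $A_{M+1}P_{M+1}=0$. The last term vanishes unless $j\in I$. Since $P_i\le11N$, it follows that
\begin{equation}\label{eq:lip}
\|\nabla_\mu\psi\|\le1+\sqrt2N\le2N,\qquad \|\nabla F_b\|\lesssim N^2+\sqrt M .
\end{equation}

\emph{Step 3: there is no stationary point with $\tau_M=0$.}
Fix $w$ with $\tau_M=0$, and let $q\in\partial_{1/2}F_0(w)+\partial_{1/2}F_1(w)$. We show that $\|q\|\ge1/(2\sqrt3)$. We can write
\[
q=\sum\nolimits_{i,\,j<N}T_{i,j}\nabla(z_{i,j}-z_{i,j+1})+\bar\psi .
\]
Here $\bar\psi$ is an average of almost-everywhere gradients of $\psi$ over the open unit ball $\mathcal O$ around $(\mu,\tau)$. The entries of $T$ with parity $b$ form an average of the vectors $6N^2\ell_b/\max\{1,\|\ell_b\|\}$ at points within $1/2$ of $w$. We will twice use that, if $\|X\|\ge2$ and $\|Y-X\|\le1$, the angle between $X$ and $Y$ has cosine at least $1/2$.

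Suppose first that $\|\ell_b(w)\|\ge3$ for some $b$. The angle bound gives $\|T\|\ge3N^2$. On the other hand, $q_{i,0}=T_{i,0}/\sqrt N+\bar\psi_{\mu_i}$, and $q_{i,j}=T_{i,j}-T_{i,j-1}$ for $0<j<N$. Thus $|T_{i,j}|\le\sqrt N(2\|q_{i,\cdot}\|+|\bar\psi_{\mu_i}|)$. By \eqref{eq:lip}, $\|T\|\le N(2\|q\|+2N)$, and therefore $\|q\|\ge N/2\ge1$.

Now suppose that both $\|\ell_b(w)\|<3$. By \eqref{eq:stretch}, $\|(\mu-\tau)_+\|\le7N$ throughout $\mathcal O$. There,
\[
P_i\le(\mu_i-\tau_i)_++7<11N,\qquad
\Pi\le\sum\nolimits_{i\in I}S_{i-1}P_i\le(14+7\sqrt2)N^2<24N^2 ,
\]
so neither the cap on $P_i$ nor the cap on $\Pi$ is reached. Put $\mathsf D_j=\partial_{\mu_j}+\partial_{\tau_j}$. Since $S'\le2$ and $S'$ vanishes outside $[3,4]$, \eqref{eq:dPi} gives, almost everywhere on $\mathcal O$,
\begin{equation}\label{eq:slope}
\mathsf D_j\psi\le\mathsf D_j\|(-\mu-1)_+\|-A_jS_{j-1}\mathsf D_jP_j-2\cdot\one\{1<\tau_j<6\}.
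\end{equation}
All three terms are nonpositive. We choose a nonnegative unit vector $\lambda$, depending only on $w$, such that $\sum_j\lambda_j\mathsf D_j\psi\le-1/2$ almost everywhere on $\mathcal O$.
\begin{enumerate}
\item If some $\tau_j\in[2,5]$, take the $j$th coordinate vector and use the last term of \eqref{eq:slope}.
\item If some $\mu_j<-3$, take the normalization of $(-\mu-1)_+$. The first term of \eqref{eq:slope} and the angle bound suffice.
\item Otherwise, let $i$ be the smallest index such that $\tau_j<2$ for all $j\ge i$. It exists because $\tau_M=0$. Either $i=1$ or $\tau_{i-1}>5$, so $A_i=S_{i-1}=1$ and $P_i=\mu_i+4$ on $\mathcal O$. Take the $i$th coordinate vector and use the middle term of \eqref{eq:slope}.
\end{enumerate}
Let $o_i$ have entries $1$ at $\mu_i$ and $\tau_i$, entries $1/\sqrt N$ elsewhere in chain $i$, and zeros outside that chain. Moving along $o_i$ leaves every difference $z_{i,j}-z_{i,j+1}$ unchanged. Hence $\ip q{\sum_i\lambda_io_i}\le-1/2$. Since $\|\sum_i\lambda_io_i\|\le\sqrt3$, the claim follows.

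\emph{Step 4: discovery is slow.}
Suppose that $w$ vanishes after coordinate $(i,j)$. The derivative of $\tilde\psi$ with respect to a zero tail is zero. So is its derivative with respect to a zero head that follows a zero tail. If $j<N$, the only later coordinate that can appear in a gradient is therefore $(i,j+1)$, and only in $\nabla F_{j\bmod2}$. If $j=N$, it is $(i+1,0)$, and only in $\nabla F_0$. At $w=0$, only $(1,0)$ appears.

Thus one cell can extend the discovered initial segment by at most three coordinates before it needs the other cell. The model $w^k$ is supported on the first $3k$ coordinates, and its last tail is zero for all $k\le MN/3$.

\emph{Step 5: scaling.}
Give every client of cell $b$ the loss $f_u(w)=16\varepsilon\delta F_b(w/(2\delta))$. Steps 3 and 4 yield $\|\nabla f(w^k)\|_\delta\ge2\varepsilon/\sqrt3>\varepsilon$ for $k\le MN/3$. Moreover, $\|\nabla f_u\|\lesssim\varepsilon(N^2+\sqrt M)$ and $f(0)\lesssim\varepsilon\delta(N^2+M)$. Choose
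\[
N=\big\lfloor\sqrt{c_3G/\varepsilon}\big\rfloor,\qquad M=\big\lfloor c_3\Delta/(\varepsilon\delta)\big\rfloor .
\]
Since $G\delta\le\Delta$ and $\varepsilon\le G^2\delta/\Delta$, a small absolute $c_3$ ensures $\|\nabla f_u\|\le G$ and $f(0)\le\Delta$. The hypotheses also give $\varepsilon\le c_2G$. For small $c_2$, we therefore have $N\ge2$, $M\ge1$ and $MN/3\ge c_2\Delta\sqrt G/(\delta\varepsilon^{3/2})$.
\end{proof}

\section{Performance Comparisons and Discussions}

\subsection{Nonsmooth Losses}
\noindent
Fix $E$ and $p$. In the parameter range of Theorem~\ref{thm:lower}, our two bounds determine the zero-respecting round complexity of criterion \eqref{eq:measure}:
\[
K=\Theta\Big(\frac{\Delta\sqrt G}{\delta\varepsilon^{3/2}}\Big).
\]
With equal local rounds, Corollary~\ref{cor} uses $KE\bar L=O(\Delta G^2\delta^{-1}\varepsilon^{-3})$ mini-batches per client. This is the same order as running \cite{cmo} with a global aggregation after every gradient, so the saving in communication costs only a constant factor in computation. Table~\ref{tab:compare} summarizes the comparison.

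The methods of \cite{cmo,ss} certify Goldstein stationarity of $f$ itself, which is stronger than \eqref{eq:measure}. Our lower bound applies to that criterion too, but we do not claim our upper bound for it. We also do not claim that the dependence on $p$ is optimal.

\begin{table}[!t]
\caption{Dimension-free guarantees for $\|\nabla f(w)\|_\delta\le\varepsilon$, with $\Delta$, $G$, $E$ and $p$ fixed}
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Result} & \textbf{Communication rounds} & \textbf{Mini-batches per client}\\ \hline
RawHFL bound \cite{pm} & Requires smoothness & Requires smoothness\\ \hline
Online-to-nonconvex methods \cite{cmo,ss} & $O(\delta^{-1}\varepsilon^{-3})$ & $O(\delta^{-1}\varepsilon^{-3})$\\ \hline
Gliding RawHFL (Corollary~\ref{cor}) & $O(\delta^{-1}\varepsilon^{-3/2})$ & $O(\delta^{-1}\varepsilon^{-3})$\\ \hline
Lower bound (Theorem~\ref{thm:lower}) & $\Omega(\delta^{-1}\varepsilon^{-3/2})$ & Unrestricted\\ \hline
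\end{tabular}
\label{tab:compare}
\end{table}

\subsection{Smooth Losses}
\noindent
For $W=1$ and $p=1$, \eqref{eq:b} reduces to \eqref{eq:old}, up to absolute constants in the bound and in the step-size condition. This includes the linear speedup in the number of clients. For an admissible $W>1$ and the same effective step $\eta W$, all drift terms shrink by the factor $W^2$. For $p<1$, the term with $\hat G^2$ disappears, and link failures enter the first-order term only through $\sigma^2/p$.

For example, let $\sigma=0$ and fix the other problem parameters. The choices $W\asymp K^{1/5}$ and $\eta\asymp K^{-2/5}$, with a small enough constant, give $O(K^{-4/5})$ for every $p>0$. Optimizing \eqref{eq:old} gives $O(K^{-2/3})$ for $p=1$, and $O(K^{-1/2})$ for $p<1$ and fixed $\hat G>0$. With smooth losses, reliable links and equal local rounds, gradient correction \cite{fang} remains preferable, since it removes the divergence terms entirely.

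Finally, unequal local rounds require a correction to \cite[Theorem 1]{pm}, because of the objective inconsistency identified in \cite{fednova}. Take $B=E=1$, exact gradients, reliable links and two equally weighted clients. Give them the losses $(w-1)^2/2$ and $(w+1)^2/2$, with one and two local rounds, respectively. With local learning rate $\eta$, RawHFL has the fixed point $w=-(1-\eta)/(3-\eta)$. Started there, its squared gradient tends to $1/9$ as $\eta\to0$, whereas the bound printed in \cite{pm} equals $96\eta^2(1+80\eta^2)$. Algorithm~\ref{alg} normalizes the uploads, and both parts of Theorem~\ref{thm:main} hold for unequal local rounds.

\section{Conclusion}
\noindent
We extended the RawHFL convergence guarantee to nonsmooth nonconvex losses by letting clients and edge servers synchronize gradually. The resulting algorithm tolerates unequal local rounds and unreliable uplinks, and it reaches client-wise Goldstein stationarity in $O(\delta^{-1}\varepsilon^{-3/2})$ global rounds. No zero-respecting algorithm can improve this order. On smooth losses, the same algorithm satisfies a closed-form bound that sharpens the original one.

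\end{document}
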